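# Degree Lower Bounds for Client-Aided Decision Tree Training and Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision trees can be trained on homomorphically encrypted data by replacing comparisons with polynomials and handing a few short computations to a client that holds the key. The degree of the polynomials dictates the multiplicative depth. We ask whether a lightweight client can also lower this degree. We study protocols in which each feature is encrypted as one number, and the client adaptively decrypts arbitrary degree-$D$ polynomials of the whole dataset.

Our main result concerns arithmetic modulo a large prime $p$, with features ranging over the field. For every $D\le p^{1/6}$, counting how many of $n$ records pass a single comparison takes $\Omega(n)$ bits of communication, regardless of randomization and of the number of rounds. A margin that is a constant fraction of the field changes only the constants. Up to a logarithmic factor, the bound extends to training a stump and to evaluating a forest of $n$ stumps. Methods from multiparty communication stop at $D\approx\log n$. We pass this limit with a new estimate for exponential sums.

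We also treat two other arithmetics. In fixed-point arithmetic with $O(\log n)$ bits of precision and margin $\delta$, communication $n^{1-\epsilon}$ forces degree $\Omega(1/\delta)$, which is tight up to a factor $O(\log n)$. In exact integer arithmetic the client does help. For features of magnitude at most $G$, degree $O(G^{d/(d+1)}\log n)$ suffices to count the records reaching a node of constant depth $d$, with communication $\mathrm{poly}(G,\log n)$. This exponent is optimal among one-message protocols.

**Keywords:** homomorphic encryption · client-aided protocols · decision trees · lower bounds · exponential sums

## 1 Introduction

Homomorphic encryption lets a server evaluate polynomials on data it cannot read. A circuit of multiplicative depth $L$ has degree at most $2^L$, and in leveled schemes each extra level makes every operation more expensive. Decision trees fit this model poorly, because a comparison has high degree.

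Akavia, Leibovich, Resheff, Ron, Shahar and Vald [2] obtained practical training by combining two ideas. They replace the step function by a polynomial *soft-step*, and they send a few aggregates to a key-holding client, which chooses the best split. The client stands for a key-management service and must stay lightweight, so the number of ciphertexts it handles does not grow with the dataset.

In that design the client removes the division and the argmin, while the comparisons stay with the server. It is natural to ask whether the client can remove the comparisons too. Lower bounds from approximation theory do not answer this, since no individual comparison ever has to be computed. The server may multiply different records together, and the client may decode nonlinearly and then ask again. The known route to a lower bound is through multiparty communication [3,13], and it gives nothing once the degree exceeds $\log n$. Exact training with depth $O(\log\log n)$ and polylogarithmic communication was therefore not excluded.

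**Our Contribution.** We bound the degree needed by a lightweight client in three plaintext arithmetics. The basic task is to count the records that pass a comparison.

1. *Prime fields (as in BGV and BFV).* If the features range over $\mathbb F_p$ for a large prime $p$, every protocol of degree at most $p^{1/6}$ communicates $\Omega(n)$ bits. If they are confined to two fixed intervals, each a constant fraction of the field, the same holds up to degree $p^c$ for a constant $c>0$, however far apart the intervals are (Theorem 3). For $n<p$, one field element suffices at degree $p-1$.
2. *Fixed point (as in CKKS).* With $O(\log n)$ bits of precision and features $\delta$-far from the threshold, communication $n^{1-\epsilon}$ requires degree $\Omega(1/\delta)$ (Theorem 4). The soft-step approach thus has optimal depth up to an additive $\log\log n+O(1)$, even among interactive protocols.
3. *Training and prediction.* Both bounds extend, with a logarithmic loss, to labeling the leaves of a stump and to the majority vote of a forest (Theorem 5).
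4. *Exact integers.* For features in $\{-G,\dots,G\}$, interpolating a comparison takes degree above $G$. With decoding by the client, degree $O(G^{d/(d+1)}\log n)$ gives the exact statistics of a node of constant depth $d$, using $\mathrm{poly}(G,\log n)$ bits. No one-message protocol achieves this with a smaller exponent (Theorems 6 and 7).

All bounds are asymptotic. They concern servers that evaluate polynomials on features encrypted as single numbers, as in [2]. They do not cover bootstrapping, scheme switching, or features uploaded bit by bit.

**Our technique for large degree.** We prove that for a polynomial $Q$ of degree $D$ in $m$ variables over $\mathbb F_p$, the Fourier coefficients of $\exp(2\pi iQ/p)$ on any product set of side at most $\sqrt p/2$ have total absolute value at most $6(3D+6)^m$. We then let each variable generate $\Theta(\log p)$ records. Suitably weighted, the parity of their comparisons has its spectrum spread over many frequencies. This gains a power of $p$ per variable, which outweighs the loss of $3D+6$. See Section 3.

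**Further applications.** For integers, $1[x>0]=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$. So for $n<p$, Theorem 3 also applies to a network with one hidden layer of $2n$ units and a single output. Below the degree threshold, the client must receive $\Omega(1)$ bits per activation.

**Prior work on comparisons and client-aided computation.** Comparison without a client is well studied over the reals [7,9] and over prime fields [14]. The security of client-aided protocols is studied in [1]. Bogdanov and Lee [4] bound a different quantity, the Boolean depth of the evaluation algorithm acting on ciphertexts.

For *polynomial queries*, Håstad and Goldmann [13] observed that $D+1$ players in the number-on-forehead model can evaluate a degree-$D$ polynomial cheaply. The resulting bounds [3,21] decay exponentially in $D$. Our Theorem 4 is a reduction to the bound of [3]. Chattopadhyay et al. [6] recently obtained exponentially small correlation beyond degree $\log n$. Their bound for phases over $\mathbb F_p$ is nontrivial only when $pD=O(\sqrt n)$, whereas a field that can hold a count has $p>n$.

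For *exponential sums*, stratification theorems show that large Fourier coefficients lie on subvarieties of small dimension [5,11,16,20]. They are stated with constants that depend on the number of variables. We need that dependence to be singly exponential. Our use of hyperplane sections to bound Betti numbers follows Katz [15] and Wan and Zhang [22].

For *integer data*, the exponent $d/(d+1)$ is known from the reconstruction of sequences and arrays from their moments [17,18,23]. Theorem 6 adapts that idea, with a short proof. The counting arguments in [17,23] show that the exponent is optimal for moments. Theorem 7 covers arbitrary polynomials and randomized protocols.

## 2 Preliminaries

In this section we fix notation, define the protocols and the tasks, and state the results we use on exponential sums.

### 2.1 Terminology and notations

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We write $\mathbf e(z)=\exp(2\pi iz)$ and $\mathbf e_p(z)=\mathbf e(z/p)$. For an odd prime $p$ we identify $\mathbb F_p$ with the integers in $(-p/2,p/2)$. Degree means total degree, and $D\ge1$ throughout.

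### 2.2 Client-Aided Protocols

**Definition 1 (Degree-$D$ protocol).** A *degree-$D$ protocol* is a randomized, computationally unbounded client that accesses the dataset $x$ only through queries. A query is a polynomial $P$ of degree at most $D$ in all entries of $x$, chosen as a function of the coins and the earlier answers. We consider three arithmetics.

- *Prime field.* The polynomial is over $\mathbb F_p$. The answer is $P(x)$, and it costs $\log p$ bits.
- *Fixed point with precision $B\in\mathbb N$.* The polynomial is real, and $|P|\le1$ whenever all features are in $[-1,1]$. The answer is $\lfloor2^BP(x)+\xi\rfloor$ for a fresh uniform $\xi\in[0,1)$, and it costs $B+2$ bits.
- *Integer.* The polynomial has integer coefficients and comes with a modulus $q\ge2$. The answer is $P(x)\bmod q$, and it costs $\log q$ bits.

The *communication* $C$ is the largest total cost of an execution. The protocol is *one-message* if its queries depend only on the coins. It *solves* a task if it is correct with probability at least $2/3$ on every admissible input.

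This models a client that does not hold the data and works with the values it decrypts. Its encrypted replies are functions of its coins and earlier answers, so they act as coefficients of later queries. Slot rotations and plaintext multiplications are linear. A server of multiplicative depth $L$ therefore gives a protocol of degree at most $2^L$. Our lower bounds do not use privacy, and they do not charge for the client's messages.

### 2.3 Decision Tree Tasks

We place all thresholds at zero.

- *Counting.* Given $x_1,\dots,x_n$, output $N(x)=|\{i:x_i>0\}|$. Such counts are the inputs of the Gini computation.
- *Stump training with tolerance $\gamma\ge0$.* Given records $(x_i,y_i)$ with $y_i\in\{0,1\}$, label the two leaves of the stump "$x>0$" so that the fraction of misclassified records is within $\gamma$ of the best labeling.
- *Forest prediction.* Given one sample with an odd number $n$ of features, output the majority vote of the $n$ stumps "$x_i>0$".
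- *Depth-$d$ counting.* Given $n$ records with $d$ features each, count those whose features are all positive.

### 2.4 Exponential Sums

Varieties are taken over $\overline{\mathbb F}_p$. Fix a prime $\ell\ne p$ and identify $\overline{\mathbb Q}_\ell$ with $\mathbb C$. For a regular function $R$ on $X$, let $\mathcal L(R)$ be the Artin–Schreier sheaf attached to $\mathbf e_p$ and $R$, and put $h^j(X,R)=\dim H^j_c(X,\mathcal L(R))$. We omit Tate twists. The following facts are used only in Section 3.1.

**(F1) Trace formula and weights** [8]. For $R\in\mathbb F_p[x_1,\dots,x_m]$,
$$\Big|\sum_{x\in\mathbb F_p^m}\mathbf e_p(R(x))\Big|\le\sum_{j=0}^{2m}p^{j/2}\,h^j(\mathbb A^m,R).$$

**(F2) Betti numbers** ([15]; see also [22, §1.3]). If $\deg R\le D$, then $\sum_jh^j(\mathbb A^m,R)\le3(D+2)^m$.

**(F3) Excision.** If $Z\subseteq X$ is closed with complement $U$, the long exact sequence gives
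$$h^j(Z,R)\le h^j(X,R)+h^{j+1}(U,R),\qquad h^j(U,R)\le h^j(X,R)+h^{j-1}(Z,R).$$

**(F4) Orthogonality.** If $Z$ is the common zero set of regular functions $f_1,\dots,f_r$ on $X$, then
$$h^j\Big(X\times\mathbb A^r,\ R+\sum_ia_if_i\Big)=h^{j-2r}(Z,R).$$
This follows from proper base change, since a nonconstant linear phase on $\mathbb A^r$ has no cohomology.

A constructible complex $\mathcal K$ satisfies the *support condition* if $\dim\operatorname{supp}\mathcal H^j(\mathcal K)\le-j$ for all $j$.

**(F5) Fourier transform** [19, Théorème 1.3.2.3]. Let $Q$ be a polynomial on $\mathbb A^r$, and let $\pi(x,a)=a$. Then $\mathrm R\pi_!\,\mathcal L(Q(x)+\langle a,x\rangle)[2r]$ is perverse on $\mathbb A^r$. In particular, it satisfies the support condition.

**(F6) Weak Lefschetz** (Deligne; cf. [22, Lemma 2.3.3]). Let $\mathcal K$ satisfy the support condition on an open set $U\subseteq\mathbb A^r$. For a general hyperplane $H$, the complex $\mathcal K[-1]$ satisfies the support condition on $U\cap H$, and
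$$\dim H_c^j(U,\mathcal K)\le\dim H_c^{j-1}(U\cap H,\mathcal K[-1])\qquad\text{for all }j\ge1.$$

We recall why (F6) needs only the support condition. Extend $\mathcal K$ by zero to $\mathbb P^r$, and let $i$ be the inclusion of the projective hyperplane. Its complement is affine, so Artin vanishing makes $H^j(H,i^!\mathcal K)\to H^j(\mathbb P^r,\mathcal K)$ surjective for $j\ge1$. For general $H$, purity and generic base change give $i^!\mathcal K\cong i^*\mathcal K[-2]$.

## 3 Polynomials versus the Step Function over a Prime Field

In this section we show that no polynomial of degree at most $p^c$ correlates with the parity of many comparisons. Section 3.1 gives the estimate for exponential sums, and Section 3.2 applies it to the step function.

### 3.1 Fourier Mass on Product Sets

A linear phase has one Fourier coefficient of size 1. A nondegenerate quadratic phase has $p^m$ coefficients of size $p^{-m/2}$. We show that no phase of low degree can spread its mass evenly over a product set of intermediate size.

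**Theorem 1 (Fourier mass on product sets).** *Let $Q\in\mathbb F_p[x_1,\dots,x_m]$ have degree at most $D$, and let $A_1,\dots,A_m\subseteq\mathbb F_p$ be nonempty sets of size at most $\sqrt p/2$. Then*
$$\sum_{a\in A_1\times\dots\times A_m}\Big|\mathop{\mathbb E}_{x\in\mathbb F_p^m}\mathbf e_p\big(Q(x)+\langle a,x\rangle\big)\Big|\le6\,(3D+6)^m.$$

*Proof.* Let $\Gamma=\max_i|A_i|$. For $\kappa\ge0$ put
$$N_\kappa=\sum_{a\in A_1\times\dots\times A_m}h^{2m-\kappa}\big(\mathbb A^m,\ Q+\langle a,\cdot\rangle\big).$$
By (F1), the sum in the theorem is at most $\sum_\kappa N_\kappa\,p^{-\kappa/2}$. In Lemma 1 we show that $N_\kappa\le3(3D+6)^m\Gamma^\kappa$. Since $\Gamma/\sqrt p\le1/2$, summing the geometric series gives the theorem. □

**Lemma 1.** *For every $\kappa\ge0$ we have $N_\kappa\le3(3D+6)^m\,\Gamma^\kappa$.*

*Proof.* The idea is to pass from the grid to the complement of the hyperplanes that define it. There, a general $\kappa$-dimensional slice captures the relevant cohomology, and no point of such a slice lies on more than $\kappa$ of the hyperplanes.

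For $I\subseteq[m]$, let $Q_I$ be $Q$ with the variables outside $I$ set to zero, and let $U_I=\prod_{i\in I}(\mathbb A^1\setminus A_i)$. For a locally closed set $Z\subseteq\mathbb A^I$ of frequencies, write
$$h_I^j(Z)=h^j\big(\mathbb A^I\times Z,\ Q_I(x)+\langle a,x\rangle\big),\qquad b_I(Z)=\sum_jh_I^j(Z).$$
In this notation $N_\kappa=h_{[m]}^{2m-\kappa}(A_1\times\dots\times A_m)$.

We first remove the grid. Apply the first inequality of (F3) to $A_i\subseteq\mathbb A^1$, one coordinate at a time. Each $A_i$ is replaced either by $\mathbb A^1$ in the same cohomological degree, or by $\mathbb A^1\setminus A_i$ one degree higher. Then apply (F4) to the $m-|I|$ frequencies that range over all of $\mathbb A^1$. We obtain
$$N_\kappa\le\sum_{I\subseteq[m]}h_{[m]}^{2m-\kappa+|I|}\big(U_I\times\mathbb A^{[m]\setminus I}\big)=\sum_{I\subseteq[m]}h_I^{3|I|-\kappa}(U_I).\tag{1}$$

Next we slice. Fix $I$, put $r=|I|$, and let $\mathcal K$ be the complex of (F5) for $Q_I$. By proper base change, $h_I^j(Z)=\dim H_c^{j-2r}(Z,\mathcal K)$. The term of $I$ in Equation 1 is therefore $\dim H_c^{r-\kappa}(U_I,\mathcal K)$. For $J\subseteq I$ and $\alpha\in\prod_{i\in J}A_i$, define the flat
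$$F_{J,\alpha}=\{a\in\mathbb A^I:\ a_i=\alpha_i\text{ for all }i\in J\}.$$
We claim that some affine subspace $\Lambda\subseteq\mathbb A^I$ satisfies
$$h_I^{3r-\kappa}(U_I)\le b_I(U_I\cap\Lambda),\qquad\Lambda\cap F_{J,\alpha}=\emptyset\ \text{ whenever }|J|>\kappa.\tag{2}$$

If $r\le\kappa$, take $\Lambda=\mathbb A^I$. Otherwise apply (F6) successively in degrees $r-\kappa,\dots,1$, and let $\Lambda$ be the resulting subspace of dimension $\kappa$. Then
$$\dim H_c^{r-\kappa}(U_I,\mathcal K)\le\dim H_c^0(U_I\cap\Lambda,\mathcal K[\kappa-r])\le b_I(U_I\cap\Lambda).$$
At each step a general hyperplane contains none of the finitely many nonempty intersections of the current subspace with the flats. Each such intersection thus loses a dimension or becomes empty. A flat with $|J|>\kappa$ has dimension less than $r-\kappa$, so it misses $\Lambda$. This proves Equation 2.

Finally we bound the slice. The second inequality of (F3) gives
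$$b_I\big(Z\cap\{a_i\notin A_i\}\big)\le b_I(Z)+\sum_{\alpha_i\in A_i}b_I\big(Z\cap\{a_i=\alpha_i\}\big).$$
Applying this for every $i\in I$ and using Equation 2,
$$b_I(U_I\cap\Lambda)\le\sum_{J\subseteq I,\ |J|\le\kappa}\ \sum_\alpha b_I(\Lambda\cap F_{J,\alpha}).\tag{3}$$
A nonempty set $\Lambda\cap F_{J,\alpha}$ has the form $a_0+V$ for a linear subspace $V$. By (F4) and (F2),
$$b_I(a_0+V)=\sum_jh^j\big(V^\perp,\ Q_I+\langle a_0,\cdot\rangle\big)\le3(D+2)^m,$$
because $V^\perp$ is an affine space of dimension at most $m$. There are at most $3^m$ pairs $J\subseteq I\subseteq[m]$, and each contributes at most $\Gamma^\kappa$ values of $\alpha$ to Equation 3. Together with Equations 1 and 2, this proves the lemma. □

### 3.2 An XOR Lemma for Comparisons

Fix nonempty open intervals $J_-\subseteq(-1/2,0)$ and $J_+\subseteq(0,1/2)$. A feature $x\in\mathbb F_p$ is *admissible* if $x/p\in J_-\cup J_+$. Short intervals far from zero express a large margin. In the *full-range* case, $J_-=(-1/2,0)$ and $J_+=(0,1/2)$.

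**Theorem 2 (XOR lemma for comparisons).** *There are constants $c>0$ and $p_0$, depending only on $J_-$ and $J_+$, such that the following holds for every prime $p\ge p_0$ and every $n\ge\log p$. There is a distribution $\mu$ on admissible inputs in $\mathbb F_p^n$ such that every polynomial $P$ of degree $D\le p^c$ satisfies*
$$\Big|\mathop{\mathbb E}_{x\sim\mu}(-1)^{N(x)}\,\mathbf e_p(P(x))\Big|\le2^{-cn}.$$
*In the full-range case the conclusion holds for all $D\le p^{1/6}$.*

*Proof.* We first choose a weight. Let $w$ be a smooth real function on $\mathbb R/\mathbb Z$ that takes both signs, with $w\ge0$ on $J_-$, $w\le0$ on $J_+$, and $w=0$ elsewhere. Put
$$\sigma=\int|w|,\qquad\lambda=\max_{\omega\in\mathbb Z}|\widehat w(\omega)|.$$
The maximum exists because $\widehat w(\omega)\to0$. Moreover $\lambda<\sigma$. Indeed, equality would force $w(t)\mathbf e(-\omega t)$ to have constant argument on $\{w\ne0\}$. This fails for $\omega\ne0$ because that set contains an interval, and it fails for $\omega=0$ because $w$ takes both signs.

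Fix $\rho<1$ and $\eta>0$ with $\lambda+\eta<\rho\sigma$. Choose $M\ge1$ with $\sum_{|\omega|>M}|\widehat w(\omega)|\le\eta$. Write $w=w_0+w_1$, where $w_0$ consists of the frequencies $|\omega|\le M$. Put
$$g=2M+1,\qquad s=\lfloor\log_g(\sqrt p/2)\rfloor,\qquad\sigma_p=\mathop{\mathbb E}_{x\in\mathbb F_p}|w(x/p)|.$$
For large $p$ we have $s\ge1$ and $\lambda+\eta\le\rho\sigma_p$.

Next we define $\mu$ by means of a lacunary (Riesz-type) product. For $v\in\mathbb F_p^s$ let
$$\varphi(t)=\prod_{j=0}^{s-1}w\Big(\frac{g^jt+v_j}{p}\Big),\qquad t\in\mathbb F_p.$$
The average of $\mathbb E_t|\varphi(t)|$ over $v$ is $\sigma_p^s$, so we may fix $v$ with $\mathbb E|\varphi|\ge\sigma_p^s$. Let $m=\lfloor n/s\rfloor$. Since $n\ge s$, we have $ms\ge n/2$.

Draw $t_1,\dots,t_m$ independently, with probabilities proportional to $|\varphi|$. The input $x(t)$ consists of the $ms$ records $g^jt_i+v_j$, padded to length $n$ by a fixed negative admissible value. On the support of $\mu$ all records are admissible, and $(-1)^{N(x(t))}$ is the sign of $\prod_i\varphi(t_i)$. The polynomial $Q(t)=P(x(t))$ has degree at most $D$, and
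$$\mathop{\mathbb E}_{x\sim\mu}(-1)^{N(x)}\mathbf e_p(P(x))=\frac{\mathbb E_{t\in\mathbb F_p^m}\big[\mathbf e_p(Q(t))\prod_i\varphi(t_i)\big]}{(\mathbb E|\varphi|)^m}.\tag{4}$$

We now bound the numerator. Expand each of its $ms$ factors $w$ as $w_0+w_1$, and fix the set $S$ of pairs $(i,j)$ that take $w_1$. Expanding those factors in their Fourier series gives a combination of linear phases in $t$, with coefficients of total absolute value at most $\eta^{|S|}$. Each linear phase can be absorbed into $Q$.

The remaining factors form a product $\prod_i\varphi_i(t_i)$. The frequencies of $\varphi_i$ are sums $\sum_j\omega_jg^j$ with $|\omega_j|\le M$. Different choices of the $\omega_j$ give different integers of absolute value below $p/2$, and hence different residues. So $\varphi_i$ has at most $g^s\le\sqrt p/2$ frequencies, and every Fourier coefficient of $\prod_i\varphi_i$ has absolute value at most $\lambda^{ms-|S|}$. By Theorem 1, the set $S$ contributes at most $6(3D+6)^m\lambda^{ms-|S|}\eta^{|S|}$. Summing over $S$ and substituting in Equation 4,
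$$\Big|\mathop{\mathbb E}_{x\sim\mu}(-1)^{N(x)}\mathbf e_p(P(x))\Big|\le6(3D+6)^m\Big(\frac{\lambda+\eta}{\sigma_p}\Big)^{ms}\le6\big((3D+6)\rho^s\big)^m.\tag{5}$$

The quantity $\rho^{-s/2}$ grows as a fixed positive power of $p$. For small $c$ and large $p$, the hypothesis $D\le p^c$ therefore gives $3D+6\le\rho^{-s/2}$. The bound becomes $6\rho^{n/4}$. This is at most $2^{-cn}$ for small $c$, since $n\ge\log p$ is large.

In the full-range case, take $w(t)=w_0(t)=-\sin2\pi t$, $\eta=0$ and $g=2$. The $2^s$ frequencies $\sum_j\pm2^j$ are again distinct modulo $p$. Here $\lambda=1/2$ and $\sigma=2/\pi$, so Equation 5 holds with $\rho=0.79>\pi/4$. We have $p^{1/6}\le2^{(s+2)/3}$ and $2^{1/3}\cdot0.79<0.996$. Hence $(3D+6)\rho^s\le0.999^s$ for large $p$, and the conclusion follows as before. □

## 4 Lower Bounds for Prediction and Training on Encrypted Data

In this section we prove the lower bounds for protocols with any number of rounds. Sections 4.1 and 4.2 treat counting, and Section 4.3 derives the bounds for training and prediction.

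### 4.1 Counting in a Prime Field

**Theorem 3 (Prime-field lower bound).** *Let $J_\pm$, $c$ and $p_0$ be as in Theorem 2, and let $p\ge p_0$ be prime. Suppose that $D\le p^c$, or that $D\le p^{1/6}$ in the full-range case. Then every degree-$D$ protocol over $\mathbb F_p$ that solves counting on $n$ admissible records has communication $\Omega(n)$. The implied constant depends only on $J_\pm$.*

*Proof.* At least one query is needed, so $C\ge\log p$. This settles the case $n<\log p$.

Otherwise take $\mu$ from Theorem 2, and fix coins for which the protocol is correct with probability at least $2/3$ under $\mu$. We may assume that every execution makes exactly $\nu$ queries, where $p^\nu=2^C$. A transcript $(a_1,\dots,a_\nu)$ determines its queries $P_1,\dots,P_\nu$ and its output. The indicator that $x$ produces this transcript is
$$\prod_j1[P_j(x)=a_j]=\mathop{\mathbb E}_{\omega\in\mathbb F_p^\nu}\mathbf e_p\Big(\sum_j\omega_j(P_j(x)-a_j)\Big).$$
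This is an average of phases of degree at most $D$, so its correlation with $(-1)^{N(x)}$ is at most $2^{-cn}$. On the other hand, $(-1)^{\text{output}}$ has correlation at least $1/3$ with $(-1)^{N(x)}$. Summing over the transcripts gives $1/3\le2^{C-cn}$, so $C\ge cn-2$. Together with $C\ge\log p$, this proves the theorem. □

The step function on $\mathbb F_p$ is a polynomial of degree at most $p-1$, so for $n<p$ one query of that degree solves counting. Thus for $n<p$ and $\log p=o(n)$, the multiplicative depth needed for communication $o(n)$ is $\Theta(\log p)$.

### 4.2 Counting in Fixed-Point Arithmetic

A real feature is *admissible with margin $\delta$* if $\delta\le|x|\le1$. Near the threshold, a bounded polynomial agrees with a short Taylor expansion up to the working precision. This brings the problem within reach of multiparty methods.

**Theorem 4 (Fixed-point lower bound).** *Suppose that $12D\delta\le1$, and put*
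$$k=\Big\lceil\frac{B+\log(24n)}{\log(1/(6D\delta))}\Big\rceil.$$
*Every degree-$D$ protocol with precision $B$ that solves counting on $n$ records with margin $\delta$ has communication $C\ge n/4^k-3$.*

*Proof.* We may assume that the protocol makes exactly $\nu\le n$ queries. Replace $k$ by $\min(k,D+1)$, which only strengthens the claim.

For $b\in\{0,1\}^{n\times k}$ put $z_i=2(k-\sum_jb_{ij})-1$ and $x=\delta z$. Since $1\le|z_i|\le2k-1\le3D$, the input $x$ is admissible. A record is negative exactly when its row of $b$ is all ones. Hence $N(x)=n-\sum_i\prod_jb_{ij}$.

We first lower the degree. For a query $P$, let $\widetilde P$ consist of its monomials of degree less than $k$. If $k=D+1$, then $\widetilde P=P$. Otherwise consider
$$u(t)=P\big(tz/(2k)\big)=\sum_ju_jt^j,$$
which is bounded by 1 on $[-1,1]$. Bernstein's bound on ellipses gives $|u(t)|\le(|t|+\sqrt{1+|t|^2})^D\le e^{D|t|}$ for complex $t$. Cauchy's estimate on the circle $|t|=j/D$ then gives $|u_j|\le(eD/j)^j$. Taking $t=2k\delta$,
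$$|P(x)-\widetilde P(x)|\le\sum_{j\ge k}\Big(\frac{2eDk\delta}{j}\Big)^j\le2(6D\delta)^k\le\frac{2^{-B}}{12n}.$$

Answer every query using $\widetilde P$, with the same rounding randomness. The transcript changes with probability at most $1/12$. Let the modified protocol return $(-1)^{\text{output}}$, or 0 if some answer lies outside $[-2^B,2^B]$. For uniform $b$ and some fixed coins of the client, its correlation with $(-1)^{N(x)}$ is at least $1/3-2/12=1/6$.

Next we bound this correlation from above. For an integer $a$,
$$\Pr\big[\lfloor y+\xi\rfloor=a\big]=\max(0,1-|y-a|)=\int_{\mathbb R}\mathbf e(\omega(y-a))\Big(\frac{\sin\pi\omega}{\pi\omega}\Big)^2d\omega,$$
and the kernel has integral 1. So the probability of a given transcript, as a function of $b$, is an average of phases $\mathbf e(Q(b))$ with $Q$ real and $\deg Q<k$. At most $(2^{B+1}+1)^\nu\le2^C$ transcripts have all their answers in range. By Lemma 2 we get $1/6\le2^{C-n/4^k}$, as desired. □

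**Lemma 2** (Babai, Nisan and Szegedy [3]). *For every real polynomial $Q$ of degree less than $k$,*
$$\Big|\mathop{\mathbb E}_{b\in\{0,1\}^{n\times k}}\mathbf e(Q(b))\,(-1)^{\sum_i\prod_jb_{ij}}\Big|\le2^{-n/4^k}.$$

*Proof.* Apply the Cauchy–Schwarz inequality once for each of the $k$ columns, duplicating that column. Every monomial of $Q$ misses a column, so $Q$ cancels. The $2^k$-th power of the left side is therefore at most
$$\mathop{\mathbb E}_{b,b'}(-1)^{\sum_i\prod_j(b_{ij}+b'_{ij})}=(1-2^{1-k})^n\le2^{-n/2^k}.\qquad\square$$

Suppose that $B=O(\log n)$ and fix $\epsilon>0$. If $D\delta$ is below a sufficiently small constant, then $4^k=O(n^{\epsilon/2})$. So for large $n$, communication $n^{1-\epsilon}$ requires $D=\Omega(1/\delta)$.

Conversely, some polynomial $\phi$ of degree $O(\delta^{-1}\log n)$ is bounded by 1 on $[-1,1]$ and lies within $1/(4n)$ of the sign function on admissible features [12, Lemma 25]. The single query $\frac1n\sum_i\phi(x_i)$ then determines $N(x)$ at precision $\lceil\log n\rceil+2$. This is the soft-step method of [2].

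### 4.3 Training and Prediction

A training protocol need not reveal any count, so we check that the output alone is hard to obtain. Fix the degree and the setting of Section 4.1 or 4.2. Let $C(r)$ be the least communication for counting on $r$ records.

**Theorem 5 (Training and prediction).** *Each of the following tasks requires communication $\Omega(C(r)/\log r)$, provided that $r\ge2$:*

1. *stump training on $n$ records with tolerance $\gamma$, where $r=\lfloor\min(n,1/\gamma)/11\rfloor$;*
2. *forest prediction with $n=2r+1$ stumps.*

*Proof.* Given $x_1,\dots,x_r$ and $t\in\{0,\dots,r-1\}$, we use one execution to decide whether $N(x)>t$. Noisy binary search then finds $N(x)$ with probability at least $2/3$ from $O(\log r)$ such tests, each with error at most $1/3$ [10]. The reductions only duplicate records and append constants, so they preserve the degree and the boundedness of queries.

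For training, take two copies of each $x_i$ with label 1, and $2t+1$ positive constants with label 0. This is at most $5r$ records. Repeat each of them $\lfloor n/(5r)\rfloor\ge n/(10r)$ times, and pad with negative constants. The majority label of the positive leaf is 1 exactly when $N(x)>t$. The other label increases the error by at least $1/(10r)>\gamma$.

For prediction, append $r-t$ positive and $t+1$ negative constants. The majority is positive exactly when $N(x)>t$. □

In particular, under the hypotheses of Theorem 3 and for $n\ge1/\gamma$, training takes $\Omega\big(1/(\gamma\log(1/\gamma))\big)$ bits. Downloading $O(1/\gamma^2)$ random records already achieves tolerance $\gamma$ with degree 1. Up to logarithmic factors, homomorphic computation below the degree threshold thus gains at most quadratically over sampling.

## 5 Saving Depth in Exact Integer Arithmetic

In this section the features lie in $\{-G,\dots,G\}$, the arithmetic is integer, and $n,G\ge2$. The depth $d$ is a constant. A polynomial that equals the step function on this range has $G+1$ roots, so its degree exceeds $G$. We show that decoding by the client achieves a smaller exponent, and we determine the best exponent for one-message protocols.

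### 5.1 The Protocol

The server sends the exact moments $\sum_ix_i^\alpha$ for all $\alpha\in\mathbb Z_{\ge0}^d$ with $|\alpha|\le D$. The client recovers the histogram of the records one cell at a time.

**Theorem 6 (Exact statistics at lower degree).** *There is a deterministic one-message protocol of degree $D=O(G^{d/(d+1)}\log n)$ that computes the histogram of $n$ records in $\{-G,\dots,G\}^d$, and hence solves depth-$d$ counting. Its communication is $O(G^d\log G\,\log^{d+1}n)$.*

*Proof.* There are at most $(D+1)^d$ moments, and each is determined by its residue modulo $2nG^D+1$. This gives the communication bound.

Let $H$ be the set of cells whose counts are still unknown. In Lemma 3 we find a cell $a\in H$ and a linear function $L$, bounded by $dG$ on $H$, such that $L(a)-L(x)\ge\zeta$ for all other $x\in H$. Here $\zeta=\Theta(G^{-(d-1)/(d+1)})$. The affine function
$$z(x)=1+\frac{L(x)-L(a)+\zeta}{dG}$$
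maps $H\setminus\{a\}$ into $[-1,1]$, and $z(a)=1+y$ with $y=\Theta(G^{-2d/(d+1)})$.

The Chebyshev polynomial satisfies $T_D(1+y)\ge\frac12(1+\sqrt{2y})^D$, which is at least $4n$ for a suitable $D=O(G^{d/(d+1)}\log n)$. So $u(x)=T_D(z(x))/T_D(1+y)$ has $u(a)=1$ and $|u|\le1/(4n)$ elsewhere on $H$. The client computes $\sum_iu(x_i)$ from the moments and subtracts the contribution of the known cells. The result is within $1/4$ of the count of $a$. The client rounds it, removes $a$ from $H$, and repeats. □

**Lemma 3.** *There is a constant $c_d\in(0,1/2]$ with the following property. For every nonempty $H\subseteq\{-G,\dots,G\}^d$ there is $\omega\in[0,1]^{d-1}$ such that $L(x)=x_d+\sum_{i<d}\omega_ix_i$ has a maximizer on $H$ that exceeds all other points of $H$ by at least $\zeta=c_dG^{-(d-1)/(d+1)}$.*

*Proof.* Choose $\omega$ uniformly and put $\Delta=G^{1/(d+1)}$. Suppose that $a$ is a maximizer and that $L(x)>L(a)-\zeta$ for another $x\in H$. Let $v$ consist of the first $d-1$ coordinates of $x-a$. Since $\zeta<1$, we have $v\ne0$.

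Suppose first that $\|v\|_\infty\le\Delta$. The number $\langle\omega,v\rangle$ is within $\zeta$ of an integer. This has probability $2\zeta$ for each $v$, and there are at most $(3\Delta)^{d-1}$ such vectors.

Otherwise $|v_i|>\Delta$ for some $i$. Fix the other coordinates of $\omega$, and regard $f=\max_HL$ as a function of $\omega_i\in\mathbb R$. It is convex, with slopes in $[-G,G]$. Put $\tau=2\zeta/\Delta$. Evaluating $L$ at $x$ on one side and at $a$ on the other gives
$$f(\omega_i+\tau)+f(\omega_i-\tau)-2f(\omega_i)>\tau|v_i|-\zeta>\zeta.$$
This second difference is nonnegative everywhere, and its integral over $\mathbb R$ is at most $2G\tau^2$. So it exceeds $\zeta$ with probability at most $8G\zeta/\Delta^2$.

The total failure probability is at most $(2\cdot3^{d-1}+8d)\,c_d$, which is below 1 for small $c_d$. □

Theorem 6 gives exact greedy training of a depth-$d$ tree with one message from the server per level. For each node, candidate feature and label, the server sends the label-weighted moments of the candidate and the features on the path. As in [2], it selects the latter using encrypted 1-hot vectors, so the degree in the ciphertexts is at most $2D+1$. The client obtains the exact histograms and applies the true step function. The multiplicative depth is $\frac d{d+1}\log G+\log\log n+O(1)$. The price is a plaintext modulus of $O(D\log G)$ bits, and the communication is sublinear only when $n$ is much larger than $G^d$.

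### 5.2 Optimality of the Exponent

**Theorem 7 (One-message lower bound).** *Fix integers $d,m\ge1$ and a real $\epsilon>0$, and let $G$ be sufficiently large. If $n\ge G^m$ and $D\le G^{d/(d+1)-\epsilon}$, then every one-message degree-$D$ protocol that solves depth-$d$ counting has communication $\Omega(G^{\epsilon m}/\log G)$. For $n=G^m$ this is $\Omega(n^\epsilon/\log n)$.*

*Proof.* We move the dataset along an affine family on which the counts carry more information than the answers can. Put
$$W=\lfloor G^{1/(d+1)}\rfloor,\qquad r=W^d-1,\qquad T=\Big\{t\in\mathbb Z_{\ge0}^m:\sum_it_i\le r\Big\}.$$
Then $M=|T|=\binom{r+m}m\le G^m\le n$.

For $b_1,\dots,b_d\in\{0,\dots,W-1\}^m$ and integers $c_1,\dots,c_d\in[-1,(W-1)r]$, consider the record $(\langle b_j,t\rangle-c_j)_{j\in[d]}$. It lies in $\{-G,\dots,G\}^d$ for all $t\in T$. Its contribution to the count is
$$f_{b,c}(t)=\prod_{j}1\big[\langle b_j,t\rangle>c_j\big].$$

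We first show that these functions span $\mathbb R^T$. For fixed $b$ they span all functions of $(\langle b_1,t\rangle,\dots,\langle b_d,t\rangle)$. Every $\beta\in\{0,\dots,r\}^m$ can be written as $\sum_jW^{j-1}b_j$, so the span contains $(1+\langle\beta,t\rangle)^r$ for all such $\beta$. By interpolation in $\beta$, it contains every monomial $t^\alpha$ with $|\alpha|\le r$. These monomials span $\mathbb R^T$.

Choose $M$ records whose functions $f_{b,c}$ form a basis. For $S\subseteq[M]$, let $X_S(t)$ consist of the records indexed by $S$, padded to length $n$ by zero records. By linear independence, the counts of $X_S(t)$ for all $t\in T$ determine $S$.

Repeat the protocol $O(\log M)$ times in parallel, so that its error is at most $1/(2M)$. Then some fixed coins make all $M$ counts correct for at least half of the sets $S$.

For these coins, each query evaluated on $X_S(t)$ is an integer polynomial in $t$ of degree at most $D$. By Newton's forward difference formula, its residues at all $t\in T$ are determined by its residues at the $\binom{D+m}m$ points with $\sum_it_i\le D$. So the answers at these points distinguish $2^{M-1}$ sets $S$, and
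$$M-1\le O(C\log M)\cdot\binom{D+m}m.$$
Since $M=\Theta(G^{dm/(d+1)})$ and $\binom{D+m}m\le(2D)^m$, the theorem follows. □

## 6 Conclusions

A lightweight client can take over the division and the argmin in decision tree training, but in the model studied here its effect on the comparisons is limited. Over a large prime field, with features spanning a constant fraction of it, depth $\Omega(\log p)$ is necessary for sublinear communication, even with a constant margin. In fixed-point arithmetic with logarithmic precision, the soft-step is optimal up to $\log\log n+O(1)$ levels. With exact integers, one-message protocols save a $1/(d+1)$ fraction of the depth, up to lower-order terms when $n$ is a large fixed power of $G$.

Two questions remain open. The first is whether the exponent $1/6$ in Theorem 3 can be raised to $1-o(1)$. The second is whether Theorem 7 holds for adaptive protocols. A positive answer would cover features that occupy only a small part of the plaintext field, which Theorem 3 does not.
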